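# Exact Phase Diagram for Uniform Sparse Recovery using Sequential Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential iterative hard thresholding (SIHT) estimates a $K$-sparse vector in $\mathbb R^N$ from a stream of subgaussian measurement matrices. We ask how much larger the batches must be if the signal is chosen after the entire stream has been seen. When every iteration uses a new matrix, and $K$ and $N/K$ are large, we show that they need not be larger at all: the uniform and nonuniform thresholds have the same leading constant, for every stationary ergodic schedule of batch sizes. For i.i.d. sizes, in units of $K\ln(N/K)$, the recovery region is exactly the set of laws whose geometric mean exceeds $2$ and whose essential supremum exceeds $4$. A constant batch size therefore has threshold $4$, while fluctuating sizes can succeed with any mean above $2$. With only $s$ Gaussian matrices of equal size, the threshold for contracting every error in one pass is $4+\Theta(s^{-1/2})$.

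## I. Introduction

Compressed sensing offers two kinds of guarantee for recovering a $K$-sparse vector $x\in\mathbb R^N$ from random linear measurements. A *nonuniform* guarantee fixes $x$ before the matrix is drawn. A *uniform* guarantee holds for all $x$ on a single draw. Both need of the order of $K\ln(N/K)$ measurements, but the known constants differ. For $\ell_1$ minimization with Gaussian matrices and small $K/N$, the weak and strong thresholds of Donoho and Tanner have constants $2$ and $2e$ [1].

Less is known for iterative hard thresholding (IHT) [2]. Its uniform guarantees use the restricted isometry constant (RIC). The best published condition we know is $\delta_{3K}<(\sqrt5-1)/2$ [3], which a Chernoff and union bound certify for Gaussian matrices from about $44K\ln(N/K)$ rows. The phase transition bounds in [4], [5] are sufficient conditions only. For nonlinear observations, uniform and nonuniform error rates have been matched in order [6].

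Mukhopadhyay [7] introduced SIHT, a relative of stochastic IHT [8] in which independent matrices of varying sizes arrive in phases. With one iteration per phase, his *dynamic sample complexity* is $\mathcal M_d=g_M^2/a_M$, where $g_M$ and $a_M$ are the geometric and arithmetic means of the sizes. He proved that the error decays like $2^{-T}$ once $\mathcal M_d$ exceeds a large multiple of $K\ln(3eN/K)$. His argument uses the RIC and is therefore uniform. He also computed an empirical phase diagram for sizes drawn from an interval $[a,b]$.

Exact predictions for iterations with fresh matrices are usually obtained from a scalar recursion, or state evolution [9], [10]. Takeuchi [11] developed state evolution for message passing with sublinear sparsity. We borrow this idea. These analyses, however, require a signal independent of the matrices.

**Contributions.** We show that a scalar recursion gives the exact exponent of SIHT even when the signal and the initial point depend on all the matrices. The main new step is a count of trajectories. An adversary has $e^{O(K\ln(N/K))}$ essentially different initial choices, but gains a factor of only $e^{o(K\ln(N/K))}$ per iteration. It can therefore push the algorithm away from the recursion only a bounded number of times. We then solve the recursion for i.i.d. sizes, which gives the asymptotic worst-case form of the phase diagram in [7], and we find the order of the cost of uniformity with finitely many matrices. The thresholds are the same for every subgaussian entry law. We know of no earlier uniform guarantee for a hard thresholding iteration with a sharp constant in the number of measurements.

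## II. System Model

We use the model of [7] with one iteration per phase, as in the experiments there. At time $t$ the algorithm receives $\Phi_t\in\mathbb R^{M_t\times N}$ and $y_t=\Phi_tx$. Starting from a $K$-sparse $x^0$, it computes
$$x^t=H_K\big(x^{t-1}+\Phi_t^\top(y_t-\Phi_tx^{t-1})\big).$$
Here $H_K$ keeps the $K$ entries of largest magnitude, with ties broken by index. With $e_t=x^t-x$ and $B_t=I-\Phi_t^\top\Phi_t$, this reads $x^t=H_K(x+B_te_{t-1})$.

The uniform performance is the random variable
$$U_T=\sup_{x\ne x^0\ K\text{-sparse}}\frac{\|x^T-x\|}{\|x^0-x\|}.$$
Our question is the following. *For exactly which schedules $\{M_t\}$ does $U_T$ decay, and would smaller batches suffice if the signal were fixed in advance?*

## III. Setting and Notations

Put $L=\ln(N/K)$ and $n=KL$. Limits are taken along any sequence with $K\to\infty$ and $L\to\infty$, and "with high probability" means with probability $1-o(1)$. We set
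$$M_t=\lceil\alpha_tn\rceil,\qquad \sigma_t=\sqrt{2/\alpha_t},\qquad \Phi_t=A_t/\sqrt{M_t}.$$
Given the schedule $(\alpha_t)$, all entries of all $A_t$ are i.i.d. from a fixed subgaussian law with mean $0$ and variance $1$.

An *ergodic schedule* is a positive stationary ergodic sequence $(\alpha_t)$, with law not depending on $N,K$, such that $\mathbb E|\ln\alpha_1|<\infty$. Its geometric mean is $g=\exp\mathbb E\ln\alpha_1$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_{(k)}=\max_{|J|\le k}\|w_J\|$, and $\delta_k(\Phi)=\max_{|J|\le k}\|\Phi_J^\top\Phi_J-I\|$. Positive constants $c,C$ never depend on $N,K$.

**Definition III.1 (Scalar recursion).** For a probability measure $\mu$ on $[0,\infty)$, let
$$F_\mu(q)=\Big(\int_{[0,q]}(y^2+q^2)\,d\mu(y)\Big)^{1/2}.$$
Consider
$$r_0=1,\qquad r_t=F_\mu(\sigma_tr_{t-1}),\tag{1}$$
and define $R_T=\sup_\mu r_T$.

The function $F_\mu$ is nondecreasing, right continuous, and strictly increasing where it is positive. We have $F_\mu(q)\le\sqrt2q$, and $F_\mu(q)=q$ for the point mass at $0$. Hence
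$$\prod_{t\le T}\sigma_t\le R_T\le\prod_{t\le T}\sqrt2\,\sigma_t.\tag{2}$$
Rescaling $\mu$ and $r_0$ rescales the trajectory, so $\ln R_T$ is subadditive over time intervals. For an ergodic schedule, Kingman's theorem [12] gives a constant $\lambda$ with $T^{-1}\ln R_T\to\lambda$ almost surely and in $L^1$.

## IV. Main Results

The motivation for (1) is as follows. For a fixed error $e$, the $K$ largest entries of $B_te$ all have magnitude near $\theta=\sigma_t\|e\|/\sqrt K$. A signal entry below $\theta$ is displaced by one of them, which contributes $x_i^2+\theta^2$ to the squared error. The first theorem says that knowing the matrices does not allow an adversary to worsen the resulting exponent.

**Theorem IV.1.** *Let $\epsilon\in(0,1)$.*

*(a) For every ergodic schedule there is $T_0$, independent of $N,K$, such that for all large $K$ and $L$,*
$$\mathbb P\big(U_T\le e^{(\lambda+\epsilon)T}\ \text{for all }T\ge T_0\big)\ge1-\epsilon.$$

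*(b) For fixed $T$ and $\alpha_1,\dots,\alpha_T$, there are deterministic $K$-sparse $x\ne x^0$ such that, with high probability, $\|x^T-x\|\ge(1-\epsilon)R_T\|x^0-x\|$.*

Thus $\lambda<0$ is the criterion for geometric convergence in both the uniform and the nonuniform sense. We next evaluate $\lambda$.

**Theorem IV.2.** *Put $\lambda_0=\frac12\ln(2/g)$. Every ergodic schedule satisfies $\lambda_0\le\lambda\le\lambda_0+\frac12\ln2$ and $\lambda\in\{\lambda_0,0\}$. If the $\alpha_t$ are i.i.d. with essential supremum $b\le\infty$, then*
$$\lambda=\begin{cases}0,& g>2\text{ and }b\le4,\\ \lambda_0,&\text{otherwise.}\end{cases}$$
*In particular, for i.i.d. sizes, $\lambda<0$ if and only if $g>2$ and $b>4$.*

For bounded schedules, failure lasts exponentially long, even for an explicit signal and the usual initialization.

**Theorem IV.3.** *Let all $\alpha_t$ lie in a fixed compact subset of $(0,\infty)$, let $x^0=0$, and let $\epsilon\in(0,1)$. For some $c>0$, each of the following holds for all $t\le e^{cn}$ with probability at least $1-e^{-cn}$, for large $K$ and $L$.*

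*(a) If $\sup_t\alpha_t<4$ and $x=K^{-1/2}(\sqrt{K+1},1,\dots,1,0,\dots,0)$ with $K-1$ ones, then $\|x^t-x\|\ge\|x\|$.*

*(b) If $x$ is a fixed $1$-sparse vector, then $\|x^t-x\|\ge\|x\|\prod_{j\le t}(1-\epsilon)\sigma_j$.*

Over a finite horizon, uniformity does have a cost.

**Theorem IV.4.** *Fix $s\ge1$.*

*(a) If $\alpha_1,\dots,\alpha_s\in[1/\Lambda,\Lambda]$, then with high probability*
$$U_s\le e^{C\sqrt s}\prod_{t\le s}\sqrt{4/\alpha_t},$$
*where $C$ depends only on $\Lambda$ and the entry law.*

*(b) If the entries are Gaussian and $\alpha_t=\alpha\le4+1/(2\sqrt s)$ for all $t$, then $U_s>1$ with high probability.*

We record four consequences.

**1)** A constant batch size has the sharp threshold $4K\ln(N/K)$. Above it, all $K$-sparse vectors are recovered simultaneously. Below it, there is a fixed vector for which SIHT does no better than the zero estimate for exponentially many iterations.

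**2)** For sizes uniform on $[an,bn]$, the recovery region is
$$b>4\qquad\text{and}\qquad (b^b/a^a)^{1/(b-a)}>2e.$$
Its boundary meets the diagonal at $a=b=4$ and the axis $a=0$ at $b=2e$. This agrees with the observation in [7] that a larger $b$ compensates for a very small $a$.

**3)** Fluctuation can halve the measurement rate. Take $\alpha_t=5$ with a small probability $p$ and $\alpha_t=2$ otherwise. Then $\lambda<0$, with mean size $2+3p$. Conversely, any ergodic schedule with mean at most $2$ has $g\le2$ and hence $\lambda\ge0$.

In particular, $\mathcal M_d$ does not rank schedules correctly near the threshold. The uniform law on $[1,5]$ succeeds with $\mathcal M_d\approx2.52n$, while the constant size $3.9n$ fails. The faster decay $2^{-T}$ sought in [7] has the threshold $g=8$ for every ergodic schedule.

**4)** For Gaussian entries and large $s$, the least common size at which one pass contracts every error is $(4+\Theta(s^{-1/2}))n$. Once $U_s<1$, the same $s$ matrices can be cycled forever. Thus $O(\epsilon^{-2})$ matrices with $(4+\epsilon)n$ rows each give convergence to every $K$-sparse vector.

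## V. Conclusions

With a new matrix at every iteration, the uniform and nonuniform behavior of SIHT is governed by the same scalar recursion. For i.i.d. sizes its phase diagram depends only on the geometric mean and the largest possible size.

Our results are asymptotic in $K$ and $N/K$, and they count measurements per batch. They do not cover phases with several consecutive iterations on one matrix. For dependent schedules with $2<g\le4$, the criterion $\lambda<0$ remains exact, but we have no general closed form for it.

## Appendix A. Analysis of One Iteration

We use three standard facts.

First, an $M\times k$ matrix $A$ with our entry law satisfies
$$\|A^\top A/M-I\|\le C\max(y,y^2),\qquad y=\sqrt{(k+u)/M},\tag{3}$$
with probability at least $1-2e^{-u}$ [13, Theorem 4.6.1]. Since $\binom Nk\le e^{kL+K}$, a union bound gives, for $M=\lceil\alpha n\rceil$,
$$\mathbb P\big(\delta_{5K}(\Phi)>Cy(1+1/\alpha)\big)\le e^{-yn},\qquad y\ge1.\tag{4}$$
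We call $\Phi$ *bounded* if $\delta_{5K}(\Phi)\le C(1+1/\alpha)$.

Second, the best approximation property of $H_K$, applied on the union of the supports of $x$ and $x^t$, gives
$$\|e_t\|\le2\|B_te_{t-1}\|_{(2K)}\le2\delta_{5K}(\Phi_t)\|e_{t-1}\|.\tag{5}$$

Third, put $\zeta=K^{-1/4}L^{-1/2}$ and let $a$ have i.i.d. entries from our law. Uniformly over $\|z\|_\infty\le\zeta$, $c\le\|z\|\le C$ and $y\le C$,
$$L^{-1}\ln\mathbb P\big(\langle a,z\rangle\ge y\sqrt{2L}\big)=-y_+^2/\|z\|^2+o(1).\tag{6}$$
Indeed, $\zeta\sqrt L\to0$, so Taylor expansion gives $L^{-1}\ln\mathbb Ee^{u\sqrt L\langle a,z\rangle}=u^2\|z\|^2/2+o(1)$ for each real $u$. The Gärtner–Ellis theorem [14, Theorem 2.3.6] applies along any sequence of such $z$ with convergent norms. Monotonicity gives uniformity in $y$.

For any $z$, we write $z=z'+z''$, where $z''$ keeps the entries of magnitude greater than $\zeta$.

For $|S|=K$, let $w^*\in\mathbb R^K$ list the $K$ largest magnitudes of $w$ outside $S$ in decreasing order. Define the *defect*
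$$d_S(w,q)=\max\big\{\|w_S\|,\ \|w^*-qK^{-1/2}\mathbf 1\|\big\}.$$
Sorting is a Euclidean contraction, so $d_S$ is $1$-Lipschitz in $w$ for the norm $\|\cdot\|_{(2K)}$.

**Lemma A.1.** *Let $x$ be supported in $S$, and let $\mu$ be the empirical law of $\sqrt K|x_i|$, $i\in S$. Put $u=H_K(x+w)$ and $d=d_S(w,q)$, and let $\beta\in(0,1)$. Then*
$$F_\mu((1-\beta)q)-7d/\beta\le\|u-x\|\le F_\mu((1+\beta)q)+7d/\beta,\tag{7}$$
$$\|u-x\|\le\sqrt2q+4d.\tag{8}$$
*If $\sqrt K\|x\|_\infty\le(1-\beta)q$, then both $\|u_S\|$ and $\big|\|u_{S^c}\|-q\big|$ are at most $3d/\beta$.*

*Proof.* Put $\theta=q/\sqrt K$, and let $O\subset S$ be the indices of $S$ discarded by $H_K$. The retained entries outside $S$ have magnitudes $w_1^*,\dots,w^*_{|O|}$. So $\|u-x\|$ is within $2d$ of
$$E=\Big(\sum_{i\in O}(x_i^2+\theta^2)\Big)^{1/2}.$$
Choose a bijection $\pi:S\to\{1,\dots,K\}$ taking $O$ to $\{1,\dots,|O|\}$. Put $d_i=|w_i|+|w^*_{\pi(i)}-\theta|$, so that $\sum d_i^2\le4d^2$. Comparing retained and discarded entries gives
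$$|x_i|\le\theta+d_i\quad(i\in O),\qquad |x_i|\ge\theta-d_i\quad(i\in S\setminus O).$$
The first inequality yields $E\le\sqrt2q+2d$, and hence (8).

If $i\in O$ and $|x_i|>(1+\beta)\theta$, or if $i\in S\setminus O$ and $|x_i|\le(1-\beta)\theta$, then $d_i\ge\beta\theta$ and $x_i^2+\theta^2\le5d_i^2/\beta^2$. Summing over these indices proves (7), since $2+2\sqrt5<7$.

Under the last hypothesis, every $i\in S\setminus O$ has $d_i\ge\beta\theta$. Thus $\theta\sqrt{|S\setminus O|}\le2d/\beta$, which gives both remaining bounds. ∎

**Lemma A.2.** *Let $\alpha\in[1/\Lambda,\Lambda]$ and $\sigma=\sqrt{2/\alpha}$. Let $S\subset I$ with $|S|=K$ and $|I|=2K$, and let $v$ be a fixed unit vector supported in $I$. There is $c>0$, depending only on $\Lambda$ and the entry law, such that for each fixed $d\in(0,1]$ and all large $K,L$,*
$$\mathbb P\big(d_S(Bv,\sigma)>d\big)\le e^{-cd^2n},$$
*uniformly in $\alpha,S,I,v$.*

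*Proof.* Let $\varepsilon$ be a small constant multiple of $d$, and put $z=\Phi v$. We discard finitely many events of probability at most $e^{-c\varepsilon^2n}$.

By (3) and (4), we may assume that $\Phi$ is bounded, $\|(Bv)_I\|\le\varepsilon$, and $|\|z\|-1|\le\varepsilon$. The variables $\xi_j=\sqrt Mz_j$ are i.i.d. and uniformly subgaussian, and $\zeta\sqrt M\to\infty$. Hence
$$\mathbb E\exp\big(c\xi_j^2\,1\{|\xi_j|>\zeta\sqrt M\}\big)=1+o(1).$$
By Markov's inequality we may also assume $\|z''\|\le\varepsilon$. Boundedness then gives $\|\Phi^\top z''\|_{(2K)}\le C\varepsilon$.

Condition on a value of $\Phi_I$ for which the bounds on $z$ and $z''$ hold. For the columns $a_i$ of $A$ with $i\notin I$, the variables
$$Y_i=\frac{|\langle a_i,z'\rangle|}{\|z'\|\sqrt{2L}}$$
are i.i.d. By (6), the expected number with $Y_i\ge1-\varepsilon$ is at least $Ke^{\varepsilon L}/2$. So there are at least $K$ of them, except with probability $\exp(-cKe^{\varepsilon L})$.

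Put $V_i=(Y_i-1-\varepsilon)_+$. Use (6) for bounded $y$ and the subgaussian tail bound for large $y$. This gives
$$\mathbb P(V_i>y)\le e^{-L-2c_1Ly^2},\qquad y\ge0,$$
with $c_1$ depending only on the entry law. Integration yields $\mathbb Ee^{c_1LV_i^2}\le1+e^{-L}$. Since $Ne^{-L}=K$,
$$\mathbb P\Big(\sum_iV_i^2>\varepsilon^2K\Big)\le e^{K-c_1\varepsilon^2n}.$$

Outside these events, the vector of the $K$ largest $Y_i$ is within $2\varepsilon\sqrt K$ of $\mathbf 1$. Off $I$ we have $Bv=-\Phi^\top z'-\Phi^\top z''$, and $\sqrt{2L/M}=(1+o(1))\sigma/\sqrt K$. Therefore $d_S(Bv,\sigma)\le C\varepsilon\le d$. ∎

## Appendix B. A Bound on the Defects of All Trajectories

For a run of SIHT, choose a $K$-set $S$ containing the support of $x$, and put
$$D_t=d_S\big(B_te_{t-1}/\|e_{t-1}\|,\ \sigma_t\big),$$
with $D_t=0$ if $e_{t-1}=0$.

**Proposition B.1.** *For each $\Lambda>1$ there is $C_\Lambda$, depending also on the entry law, with the following property. For any fixed $T$ and positive $\alpha_1,\dots,\alpha_T$, with high probability all runs satisfy*
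$$\sum_{t\le T:\ \alpha_t\in[1/\Lambda,\Lambda]}D_t^2\le C_\Lambda.$$

The point is that $C_\Lambda$ does not depend on $T$. We first prove two lemmas about a single matrix with fixed $\alpha>0$. Their constants may depend on $\alpha$.

**Lemma B.2.** *With high probability, $z=\Phi v$ satisfies $c\le\|z'\|\le\|z\|\le C$ for every $2K$-sparse unit vector $v$.*

*Proof.* We separate compressible and incompressible vectors, following Rudelson and Vershynin [15]. Boundedness gives $\|\Phi u\|\le C_0\|u\|$ for all $5K$-sparse $u$. So $z''$ has at most $m=\lceil C_0^2/\zeta^2\rceil=o(M)$ nonzero entries. It suffices to bound from below the $1$-Lipschitz function $\nu(z)=\min_{|R|=m}\|z_{R^c}\|$.

Let $k=\lfloor\kappa K\rfloor$. Apply (3), with $u$ a small multiple of $M$, to each submatrix obtained by deleting $m$ rows and keeping $k$ columns. There are at most $e^{(\kappa+o(1))n}$ of them. For small $\kappa$, with high probability $\nu(\Phi u)\ge\|u\|/2$ for all $k$-sparse $u$. Hence $\nu(\Phi v)\ge1/4$ whenever $\|v-H_k(v)\|\le\omega:=1/(4C_0+2)$.

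For any other $v$, the vector $v-H_k(v)$ has norm greater than $\omega$ and entries at most $k^{-1/2}$. Let $a$ be a row of $A$, and condition on its entries on the support of $H_k(v)$. The Berry–Esseen theorem gives $\mathbb P(|\langle a,v\rangle|\le\varepsilon)\le2\varepsilon/\omega$ for fixed $\varepsilon$ and large $K$. Except with probability $2^M(2\varepsilon/\omega)^{M/2}$, at least half of the rows have $|\langle a,v\rangle|>\varepsilon$, and then $\nu(\Phi v)\ge\varepsilon/2$.

Choose $\varepsilon$ so that this probability is at most $e^{-3n}$. These vectors $v$ have an $\varepsilon/(4C_0)$-net of size $e^{(2+o(1))n}$. A union bound gives $\nu(\Phi v)\ge\varepsilon/4$ for all of them. ∎

For each $2K$-set $I$, fix an $\eta$-net $\mathcal N_I$ of the unit vectors supported in $I$, of size at most $(3/\eta)^{2K}$.

**Lemma B.3.** *Fix $\gamma\in(0,1)$ and put $Q=\lceil Ke^{\gamma L}\rceil$. There is $h>0$ such that, for every fixed $\eta\in(0,1)$, the following holds with high probability. For all $I$ and $v\in\mathcal N_I$, the $K$th largest magnitude of $Bv$ outside $I$ exceeds the $Q$th largest by at least $h/\sqrt K$.*

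*Proof.* Fix $I,v$, and condition on a value of $\Phi_I$ for which $z=\Phi v$ satisfies the bounds of Lemma B.2. Put $X=\langle a,z\rangle/\sqrt{2L}$. Then $X=X'+X''$, with independent summands corresponding to $z'$ and $z''$.

By (6), there is a constant $y_1$ with $\mathbb P(X'\ge y_1)\le e^{-3L}$. The rate in (6) is uniformly Lipschitz on $(-\infty,y_1+1]$. So for some $h_0>0$ and all real $y$,
$$\mathbb P(X'\ge y+h_0)\ge e^{-\gamma L/4}\big(\mathbb P(X'\ge y)-e^{-3L}\big).$$
Average over $X''$, and repeat the argument for $-X$. For $y\ge0$ this gives
$$\mathbb P(|X|\ge y+h_0)\ge e^{-\gamma L/4}\big(\mathbb P(|X|\ge y)-2e^{-3L}\big).$$

Choose $y_0\geq0$ with $\mathbb P(|X|>y_0)\le e^{-(1-\gamma/2)L}\le\mathbb P(|X|\ge y_0)$. Among $N-2K$ independent copies of $|X|$, the expected number exceeding $y_0$ is at most $Ke^{\gamma L/2}$. The expected number reaching $y_0+h_0$ is at least $Ke^{\gamma L/4}/4$. By Chernoff's bounds, the first count is less than $Q$ and the second is at least $K$, except with probability $\exp(-cKe^{\gamma L/4})$.

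The entries of $Bv$ outside $I$ are independent copies of $-\sqrt{2L/M}\,X$, so this is the required gap. There are only $e^{O(n)}$ pairs $(I,v)$, while $Ke^{\gamma L/4}/n\to\infty$. A union bound and Lemma B.2 finish the proof. ∎

*Proof of Proposition B.1.* Put $\gamma=1/(2T)$. Let $h$ be the least of the constants of Lemma B.3 for $\alpha_1,\dots,\alpha_T$. We choose $\eta<1/T$ below. With high probability, all $T$ matrices are bounded and satisfy Lemma B.3. Call this event $\mathcal E$.

*Encoding a run.* Choose a $K$-set $J_0$ disjoint from $S$ and containing $\operatorname{supp}(x^0)\setminus S$. Given $J_{t-1}$, put $I_{t-1}=S\cup J_{t-1}$ and $\hat e=e_{t-1}/\|e_{t-1}\|$. If $e_{t-1}=0$, let $\hat e$ be any unit vector supported in $I_{t-1}$. Pick $v_t\in\mathcal N_{I_{t-1}}$ within $\eta$ of $\hat e$. Let $J_t$ index the $K$ largest magnitudes of $B_t\hat e$ outside $S$. Then $e_t$ is supported in $S\cup J_t$, so the construction continues.

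Let $\mathcal C_t$ consist of $J_{t-1}$ and the indices of the $Q$ largest magnitudes of $B_tv_t$ outside $I_{t-1}$. We claim that on $\mathcal E$,
$$|J_t\setminus\mathcal C_t|\le\gamma K.\tag{9}$$
Let $J'\subset\mathcal C_t$ index the largest $K$ of these $Q$ magnitudes. Since $|J'|=|J_t|$, we can pair each $i\in J_t\setminus\mathcal C_t$ with a distinct $j\in J'\setminus J_t$. In $B_t\hat e$, entry $i$ has at least the magnitude of entry $j$. In $B_tv_t$, it is smaller by at least $h/\sqrt K$. So $\Delta=B_t(\hat e-v_t)$ satisfies $|\Delta_i|+|\Delta_j|\ge h/\sqrt K$. Summing over the pairs,
$$|J_t\setminus\mathcal C_t|\,\frac{h^2}{2K}\le\|\Delta\|_{(2K)}^2\le\delta_{5K}(\Phi_t)^2\eta^2.$$
A sufficiently small constant $\eta$ gives (9).

*Counting labels.* The number of $K$-sets disjoint from $S$ that satisfy (9) is at most
$$(K+1)\binom{Q+K}{K}\binom N{\lfloor\gamma K\rfloor}\le e^{(2\gamma+o(1))n}.$$
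Label a run by $(S,J_0)$, the position of each $v_t$ in its net, and the position of each $J_t$ in the lexicographic list of these sets. On $\mathcal E$, every run has a label in a deterministic set of size
$$e^{(2+2\gamma T+o(1))n}=e^{(3+o(1))n}.$$

*A fixed label.* Any label can be decoded successively, whether or not $\mathcal E$ holds. The decoded pair $(I_{t-1},v_t)$ depends only on $\Phi_1,\dots,\Phi_{t-1}$. Thus Lemma A.2 applies conditionally to $\tilde D_t=\min\{1,d_S(B_tv_t,\sigma_t)\}$ whenever $\alpha_t\in[1/\Lambda,\Lambda]$. For any fixed integer $m$ and large $K,L$,
$$\mathbb E\big[e^{cn\tilde D_t^2/2}\mid\Phi_1,\dots,\Phi_{t-1}\big]\le\sum_{j=0}^{m-1}e^{cn((j+1)^2/2-j^2)/m^2}\le me^{cn/m^2}.$$
As $m$ is arbitrary, this conditional expectation is at most $e^{o(n)}$. Summing over the relevant times, we obtain $\mathbb P(\sum\tilde D_t^2>8/c)\le e^{-(4-o(1))n}$.

By a union bound, with high probability $\sum\tilde D_t^2\le8/c$ for every label. On $\mathcal E$, boundedness and the Lipschitz property give $D_t\le C(\tilde D_t+\eta)$ at these times, with $C$ depending only on $\Lambda$ and the entry law. Since $T\eta^2\le1$, the proposition follows. ∎

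## Appendix C. Proof of Theorem IV.1

**Part (a).** Define $R_\ell^\beta$ like $R_\ell$, using the recursion
$$r_t=F_\mu((1+\beta)\sigma_tr_{t-1})+7\beta r_{t-1}.$$
We first show that $R_\ell^\beta\downarrow R_\ell$ as $\beta\downarrow0$. Take $\beta_k\to0$ and nearly maximizing measures $\mu_k$. Pass to a weak limit $\mu$ on $[0,\infty]$. The portmanteau theorem and right continuity give $\limsup F_{\mu_k}(q_k)\le F_\mu(q)$ whenever $\limsup q_k\le q$. By induction, the upper limits of the trajectories are bounded by the trajectory (1) of $\mu$. Mass at infinity can be moved to a large finite point without changing the first $\ell$ steps. This proves the claim.

Let $U_{i,j}$ be the analogue of $U_T$ for steps $i+1,\dots,j$. These quantities are submultiplicative. By (5),
$$\ln U_{t-1,t}-\lambda\le\xi_t:=|\lambda|+\ln_+\big(2\delta_{5K}(\Phi_t)\big).$$
By (4) and $\mathbb E|\ln\alpha_1|<\infty$, the $\xi_t$ are uniformly integrable as $N,K$ vary.

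We next show that for every $\varepsilon>0$ there is $W$ with
$$\limsup\mathbb E\big(W^{-1}\ln U_W-\lambda\big)_+\le3\varepsilon.\tag{10}$$
Choose $p>0$ such that $\mathbb E[\xi_t1_E]\le\varepsilon$ whenever $\mathbb P(E)\le p$. Divide time into blocks of length $\ell$. Call a block *regular* if all its $\alpha_t$ lie in $[1/\Lambda,\Lambda]$ and its value of $R_\ell^\beta$ is at most $e^{(\lambda+\varepsilon)\ell}$. Choosing first $\ell$, and then $\Lambda$ and $\beta$, we make each block regular with probability at least $1-p$.

Let $W$ be a multiple of $\ell$. Apply Proposition B.1 conditionally on the schedule. By dominated convergence, with high probability its conclusion holds and the first $W$ matrices are bounded.

On this event, consider any run. If $D_t\le\beta^2$ throughout a regular block, then (7) shows that the error is multiplied by at most $e^{(\lambda+\varepsilon)\ell}$ over that block. At most $C_\Lambda/\beta^4$ regular blocks violate this condition, and on those blocks $\xi_t$ is bounded by a constant. Hence
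$$\ln U_W-\lambda W\le\varepsilon W+C'+\sum_{t\le W\text{ in irregular blocks}}\xi_t,$$
with $C'$ independent of $W$. The last sum has expectation at most $\varepsilon W$. The exceptional event contributes $o(1)$ by uniform integrability. Taking $W\ge C'/\varepsilon$ proves (10).

Now put $Y_j=(W^{-1}\ln U_{(j-1)W,jW}-\lambda)_+$, with $W$ chosen so that $\mathbb EY_1\le\epsilon^2/4$ for large $K,L$. The sequence $(Y_j)$ is stationary, so the maximal ergodic inequality gives
$$\mathbb P\Big(\sup_k\frac1k\sum_{j\le k}Y_j>\frac\epsilon2\Big)\le\frac{2\,\mathbb EY_1}\epsilon\le\frac\epsilon2.$$
Put $V_k=\sum_{kW<t\le(k+1)W}\xi_t$. By uniform integrability, there is $k_0$, independent of $N,K$, with $\sum_{k\ge k_0}\mathbb P(V_k>\epsilon kW/2)\le\epsilon/2$. Outside these events, for $k\ge k_0$ and $kW\le T<(k+1)W$,
$$\ln U_T-\lambda T\le W\sum_{j\le k}Y_j+V_k\le\epsilon T.$$

**Part (b).** Choose $\mu$ whose trajectory has $r_T\ge(1-\epsilon/2)R_T$. Then all $r_t$, $t\le T$, are positive. Choose signals supported in a $K$-set $S$ whose empirical laws $\mu_K$, defined as in Lemma A.1, converge weakly to $\mu$. Take $x^0$ supported in $S$ with $\|e_0\|=1+\epsilon/2$.

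We show by induction that there are constants $r_t'>r_t$ with $\|e_t\|\ge r_t'$ with high probability. This holds for $t=0$. By Lemma A.2, $D_t\to0$ in probability, and by (5) the errors are bounded with high probability. Choose $q,\beta$ with
$$\sigma_tr_{t-1}<q<(1-\beta)\sigma_tr_{t-1}'.$$
Then (7) and weak convergence give $\|e_t\|\ge F_\mu(q)-o(1)$ with high probability. Since $F_\mu(q)>r_t$, the induction is complete. Finally, $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$. ∎

## Appendix D. Proofs of Theorems IV.2 and IV.3

**Proof of Theorem IV.2.** The two bounds on $\lambda$ follow from (2). Put
$$X_t=\ln\sigma_t,\qquad c_0=\tfrac12\ln2,\qquad u_t=X_t+\ln r_{t-1},\qquad\varphi(u)=\ln F_\mu(e^u)-u.$$
Then $\varphi\le c_0$ and, while the trajectory is positive,
$$u_{t+1}=u_t+\varphi(u_t)+X_{t+1},\qquad \ln r_T=\sum_{t\le T}\big(X_t+\varphi(u_t)\big).\tag{11}$$
Also $\varphi(u)\le\frac12\int_{[0,e^u]}y^2e^{-2u}\,d\mu(y)$. Therefore any finite sequence $(v_i)$ with at most $V$ terms in each half-open unit interval satisfies
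$$\sum_i\varphi(v_i)_+\le\frac V2\sum_{j\ge0}e^{-2j}\le V.\tag{12}$$

*The dichotomy.* Suppose $\lambda\ne0$. In this step, $o(T)$ is meant in probability as $T\to\infty$. Let $R_{i,j}$ be the analogue of $R_T$ for steps $i+1,\dots,j$. Splitting into blocks of length $\ell$ gives, for all $i\le j\le T$,
$$\ln R_{i,j}-\lambda(j-i)\le\sum_{k\le T/\ell}\big(\ln R_{(k-1)\ell,k\ell}-\lambda\ell\big)_++2\ell\max_{t\le T}(|X_t|+c_0+|\lambda|).$$
The maximum is $o(T)$ by integrability. By $L^1$ convergence, the expectation of the sum is an arbitrarily small multiple of $T$ when $\ell$ is large. So the left side is at most $o(T)$, uniformly in $i,j$.

Take a trajectory with $r_T\ge R_T/2$. The sequence $\ln r_t-\lambda t$ starts at $0$, ends at $o(T)$, and rises by at most $o(T)$ over any interval. It is therefore $o(T)$ uniformly, and so is $u_t-\lambda t$. Since $\lambda\ne0$, each unit interval contains only $o(T)$ of the $u_t$. Now (11) and (12) give $\lambda\le\lambda_0$. This proves $\lambda\in\{\lambda_0,0\}$.

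If $g\le2$, the dichotomy and $\lambda\ge\lambda_0\geq0$ give $\lambda=\lambda_0$. If $b\le4$, then $\sigma_t\ge1/\sqrt2$, and the point mass at $1/\sqrt2$ gives $r_t\ge1$ for all $t$. So $g>2$ and $b\le4$ imply $\lambda=0$.

*The i.i.d. case with $g>2$ and $b>4$.* By the dichotomy it suffices to prove $\lambda<0$. Put $\varepsilon=-\lambda_0/2>0$. Since $b>4$, there is $\omega>0$ with $p:=\mathbb P(X_1\le-c_0-\omega)>0$.

By (12), the set $\{\varphi>\varepsilon\}$ meets at most $m=\lceil2/\varepsilon\rceil$ of the cells $[j,j+1)$, $j\in\mathbb Z$. For any union $Z$ of at most $m$ cells, let $h_Z$ equal $c_0$ on $Z$ and $\varepsilon$ elsewhere. Define a Markov chain by
$$\bar u_1=X_1,\qquad\bar u_{t+1}=\bar u_t+h_Z(\bar u_t)+X_{t+1}.$$
The map $u\mapsto u+\varphi(u)$ is nondecreasing. So if $Z\supset\{\varphi>\varepsilon\}$, then $u_t\le\bar u_t$ for all $t$, and
$$\ln r_T\le\sum_{t\le T}X_t+\varepsilon T+c_0\,\#\{t\le T:\bar u_t\in Z\}.\tag{13}$$

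We claim that the total number $N_Z$ of visits to $Z$ has an exponential tail, uniformly in $Z$ and the starting point. Consider first a modified chain, in which every step taken from $Z$ uses an $X$ conditioned on $X\le-c_0-\omega$. Each such step moves down by at least $\omega$. The remaining steps are i.i.d. with mean $\lambda_0+\varepsilon<0$. With some probability $q>0$, all their partial sums are nonpositive.

From any visit to a cell of $Z$, the modified chain therefore has probability at least $q$ of visiting that cell at most $\lceil1/\omega\rceil$ times from then on. So it satisfies $\mathbb EN_Z\le m\lceil1/\omega\rceil/q$, and $\mathbb P(N_Z\le n_0)\ge1/2$ for some constant $n_0$. Removing the conditioning at the first $n_0$ visits gives $\mathbb P(N_Z\le n_0)\ge p^{n_0}/2$ for the original chain. The strong Markov property then yields
$$\mathbb P(N_Z>kn_0)\le(1-p^{n_0}/2)^k,$$
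which proves the claim.

With probability tending to one, $\sum_{t\le T}|X_t|\le T^2$. For large $T$, all these chains then stay in $[-2T^2,2T^2]$ up to time $T$, so only $O(T^{2m})$ sets $Z$ matter. By a union bound, with probability tending to one all of them have $N_Z\le\sqrt T$. Taking the supremum over $\mu$ in (13) gives $\lambda\le\lambda_0+\varepsilon<0$. ∎

**Proof of Theorem IV.3.** Fix a small $\beta>0$. Apply Lemma A.2 conditionally at each step and take a union bound. With the stated probability, $D_t\le\beta^2$ for all $t\le e^{cn}$. Writing $r=\|e_{t-1}\|$, (7) gives
$$\|e_t\|\ge F_\mu((1-\beta)\sigma_tr)-7\beta r.$$

In (b), $F_\mu(q)\ge\sqrt{1-1/K}\,q$, and the assertion follows for small $\beta$.

In (a), $\|e_0\|=\sqrt2$, and $F_\mu(q)\ge\sqrt{1-1/K}\,(1+q)/\sqrt2$ for $q\ge1$. Choose $\kappa,\beta>0$ with $(1-\beta)\sigma_t\ge(1+\kappa)/\sqrt2$ for all $t$ and $7\beta\le\kappa/4$. If $r\ge\sqrt2$ and $K$ is large, then
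$$\|e_t\|\ge\sqrt{1-1/K}\Big(\frac1{\sqrt2}+\frac{(1+\kappa)r}2\Big)-\frac{\kappa r}4\ge\frac1{\sqrt2}+\frac r2\ge\sqrt2.$$
The assertion follows by induction. ∎

## Appendix E. Proof of Theorem IV.4

**Part (a).** By (8),
$$\|e_t\|\le(\sqrt2\sigma_t+4D_t)\|e_{t-1}\|\le\sqrt{4/\alpha_t}\,e^{CD_t}\|e_{t-1}\|.$$
Proposition B.1 and the Cauchy–Schwarz inequality give $\sum_{t\le s}D_t\le\sqrt{C_\Lambda s}$ for all runs.

**Part (b).** We choose a support whose columns are slightly correlated in every one of the $s$ matrices.

*Choosing the support.* Fix a set $S_1$ of $\lceil K/2\rceil$ indices, and let $f_1$ be its normalized indicator. Put $z_t=\Phi_tf_1/\|\Phi_tf_1\|$. The variables $Y_{it}=(A_t^\top z_t)_i$, for $i\notin S_1$ and $t\le s$, are independent standard normals.

Put $y=\sqrt{L/s}$. Call $i$ *biased* if $Y_{it}\in[-y-1,-y]$ for all $t\le s$. This has probability $p=e^{-(1/2+o(1))L}$. Fix a pool of $P=\lceil K/p\rceil=o(N)$ indices outside $S_1$. With high probability it contains at least $k=\lfloor K/2\rfloor$ biased indices. Fix also a $K$-sparse unit vector $x^0$ supported outside $S_1$ and the pool.

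For a $k$-subset $S_2$ of the pool, let $f_2$ be its normalized indicator, and put $S=S_1\cup S_2$. Define
$$\kappa=(2s\alpha)^{-1/2},\qquad G=I-\kappa f_1f_2^\top,\qquad f=\frac{f_1+f_2}{\sqrt2},\qquad x=(G^\top G)^{-1}f.$$
Then $x$ is supported in $S$, and $\|Gx\|^2=1+\kappa+\kappa^2/2$.

We will show that, given that all indices of $S_2$ are biased, $\|e_s\|>\|e_0\|$ except with probability $e^{-cn}$. This suffices by a union bound over $S_2$, because $\binom Pkp^k=e^{O(K)}$.

*The conditioned matrices.* Replace the $Y_{it}$, $i\in S_2$, by new independent standard normals, leaving all other components unchanged. This produces unconditioned Gaussian matrices $\Psi_t$, and the pairs $(\Phi_t,\Psi_t)$ are independent over $t$.

We have $\Phi_t-\Psi_t=z_td_t^\top$, where $d_t$ is the difference between the old and new variables divided by $\sqrt M$. Moreover, $y\sqrt{k/M}\to\kappa$ and $\Psi_tf_1=\Phi_tf_1$. Gaussian norm concentration therefore gives, for any fixed $\varepsilon>0$,
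$$\|\Phi_t-\Psi_tG\|\le\varepsilon\quad(t\le s),\tag{14}$$
except with probability $e^{-cn}$. We may also assume that all $\Psi_t$ are bounded. Below, $c$ may depend on $\varepsilon,s,\alpha$, while the constants in $O(\varepsilon)$ depend only on $s,\alpha$.

*The run.* Put $\sigma=\sqrt{2/\alpha}$, $q_0=1$ and $q_t^2=\sigma^2(\|Gx\|^2+q_{t-1}^2)$. Since $\alpha\le9/2$, we have $2\kappa\ge2/(3\sqrt s)$, and so
$$q_1^2=\frac{4+2\kappa+\kappa^2}\alpha>1.$$
Hence $(q_t)$ is strictly increasing. We claim that, except with probability $e^{-cn}$,
$$\|x^t_S\|=O(\varepsilon),\qquad\|x^t_{S^c}\|=q_t+O(\varepsilon)\qquad(t\le s).\tag{15}$$

This holds at $t=0$. Assume it at $t-1$. The vector $Ge_{t-1}$ is supported in $S\cup\operatorname{supp}(x^{t-1})$, is independent of $\Psi_t$, and has norm $q_t/\sigma+O(\varepsilon)$. By Lemma A.2, the vector $w=(I-\Psi_t^\top\Psi_t)Ge_{t-1}$ satisfies $d_S(w,q_t)=O(\varepsilon)$, except with probability $e^{-cn}$.

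Both $G$ and $G^\top$ act as the identity on vectors supported outside $S$. Using (14), we obtain
$$x^{t-1}-\Phi_t^\top\Phi_te_{t-1}=x^{t-1}-G^\top Ge_{t-1}+G^\top w+O(\varepsilon)=f+w+O(\varepsilon)$$
in the norm $\|\cdot\|_{(2K)}$. Since $\sqrt K\|f\|_\infty\to1<q_t$, the last assertion of Lemma A.1, applied with signal $f$, proves (15) at time $t$.

Finally, for small $\varepsilon$,
$$\|e_s\|^2=\|x\|^2+q_s^2+O(\varepsilon)>\|x\|^2+1=\|e_0\|^2.\qquad∎$$
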